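# A Primal-Dual Localization Method for Network Equilibria in Combined Models: Sharp Bounds on the Number of Network Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the combined trip distribution, modal split and traffic assignment model, with either Beckmann or stable dynamics assignment. Kubentayeva et al. (2023) proved that $O(Q^2)$ network loadings give an $\varepsilon$-equilibrium, where $Q$ is proportional to $1/\varepsilon$. We reach the same accuracy with fewer loadings of the same kind. For the Beckmann model with standard BPR costs, $O(H^{7/9}Q^{2/9})$ loadings suffice, where $H$ bounds the length of a route. For $Q\ge H$ this is optimal among methods that average all-or-nothing loadings. For stable dynamics, $O(\kappa\ln(1+Q^2/\kappa))$ loadings suffice, where $\kappa$ measures how many links the demand can saturate at once. This is optimal in the same class up to the logarithm.

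**Keywords:** combined model, traffic assignment, capacity constraints, cutting-plane method, oracle complexity

## 1 Introduction

Combined models forecast travel by determining destination, mode and route choices together, from one convex program. Evans (1976) joined trip distribution with the assignment model of Beckmann et al. (1956), and Abrahamsson and Lundqvist (1999) treated nested destination and mode choices. Kubentayeva et al. (2023) extended the nested model to the stable dynamics (SD) assignment of Nesterov and de Palma (2003), in which link capacities are hard constraints.

The basic operation in solving these models is a *network loading*. Given link costs, one finds shortest routes, distributes the trips, and assigns them to those routes. The main theorem of Kubentayeva et al. (2023) states that the universal method of similar triangles (USTM) reaches primal-dual accuracy $\varepsilon$ in $4Q^2$ iterations, for either assignment model. Here $Q=MR/\varepsilon$, where $M$ bounds the variation of link flows and $R$ bounds the equilibrium delays.

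Other bounds follow from general theory. In the Beckmann model, the Evans algorithm is a generalized conditional gradient method and needs $O(Q)$ loadings (Jaggi, 2013; Bach, 2015). For Lipschitz convex minimization in dimension $n$, the optimal number of oracle calls has order $n\ln(1+Q^2/n)$, which Obozov and Gasnikov (2026) attain with quadratic work per iteration. For the dual problem, $n$ is the number of links $|\mathcal E|$. Bullins et al. (2026) and Martínez-Rubio and Guzmán (2026) showed that order $1/\varepsilon$, up to logarithms, suffices for Euclidean-Lipschitz functions on an $\ell_1$ ball; see also Loginov et al. (2026).

A second line of work uses other basic operations. Entropic smoothing replaces shortest routes by logit route choice (Nesterov, 2005; Gasnikov et al., 2018). It gives order $1/\varepsilon$, or about $\varepsilon^{-1/2}$ when the dual is strongly concave. Chen et al. (2025) obtain order $1/\varepsilon$ for multicommodity flows using convex flow solvers. Karmarkar et al. (2026) solve matrix games with about $\varepsilon^{-2/3}$ matrix-vector products.

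We keep the model, the loadings and the accuracy criteria of Kubentayeva et al. (2023). The **main contributions** are these:

- For BPR costs of degree $1/\mu\ge1$ we need $O(\mu^{-1}H^{1-\theta}Q^{\theta})$ loadings, where $\theta=2\mu/(2+\mu)$. For the standard value $\mu=1/4$, the exponent of $1/\varepsilon$ drops from $2$ (USTM) and $1$ (Evans) to $2/9$. There is no logarithmic factor and no dependence on $|\mathcal E|$.
- For the SD model we need $O(\kappa\ln(1+Q^2/\kappa))$ loadings, where $\kappa\le|\mathcal E|$ is determined by the total demand, $H$ and the capacities. Up to a constant, this is never worse than the USTM bound or the general cutting-plane bound.
- For methods that average all-or-nothing loadings, we show that the Beckmann complexity has exact order $\min\{Q,H^{1-\theta}Q^\theta\}$. The SD complexity is at least of order $\min\{\kappa,Q^2\}$.

These results count loadings. The work between loadings is heavier than in USTM, the constants are large, and we claim no practical speed-up.

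The method descends from the centre of gravity method (Levin, 1965; Newman, 1965), and several of its ingredients are borrowed. Means of log-concave densities serve as deep points in Gilad-Bachrach et al. (2004). Dilated localization sets appear in Gollapudi et al. (2021). Our change of measure is the usual PAC-Bayesian one (McAllester, 1999). The master problem is that of simplicial decomposition (von Hohenbalken, 1977), and the stages resemble those of level methods (Lemaréchal et al., 1995). The benefit of $\ell_1$ bounds was discovered in the 2026 works cited above. What we add is a way to use the current flows to split the links into a few critical ones and a remainder whose total cost is of the same order, together with an analysis that loses no logarithm when the split changes.

Section 2 states the problem. Section 3 describes the method and proves the main theorem. Section 4 gives the lower bounds, and Section 5 treats two variations of the method.

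## 2 Problem statement

### 2.1 Route Assignment Models

Let $\mathcal E$ be the set of congestible links of a multimodal network. Links of constant cost enter only the function $C$ defined below. Routes are simple paths: either all of them, or a prescribed list. Let $N$ be the total number of trips, and let $H\ge1$ bound the number of links in a route. Write $\|\cdot\|$ for the Euclidean norm. Every vector of link flows $f\in\mathbb R^{\mathcal E}$ satisfies

$$0\le f_e\le N,\qquad \|f\|_1\le NH,\qquad \|f\|\le M/\sqrt2,\quad\text{where } M=\sqrt{2H}\,N.\tag{1}$$

Link $e$ has free-flow time $\bar t_e>0$ and capacity $\bar f_e>0$. Our dual variables are the delays $s=t-\bar t\ge0$.

**Beckmann model.** Let $\rho>0$, $0<\mu\le1$ and $q=1/\mu$. The BPR delay is

$$\pi_e(f_e)=\rho\bar t_e(f_e/\bar f_e)^q=\bar s_e(f_e/N)^q,\qquad \bar s_e=\rho\bar t_e(N/\bar f_e)^q.$$

Put $\psi_e(f_e)=\int_0^{f_e}\pi_e$ and $h_e(s_e)=\sup_{f_e\ge0}\{s_ef_e-\psi_e(f_e)\}$. We also set

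$$\theta=\frac1{q+1/2}=\frac{2\mu}{2+\mu}.$$

**Stable dynamics model.** Flows must satisfy $f\le\bar f$, and $h_e(s_e)=\bar f_es_e$. Let $\kappa$ be the largest size of a set of links with total capacity at most $4NH$, or $1$ if only the empty set qualifies. Then

$$\kappa\le|\mathcal E|,\qquad \kappa\le\max\{1,\ 4NH/\min_e\bar f_e\}.$$

In both models $h(s)=\sum_eh_e(s_e)\ge0$ for $s\ge0$, and $h=+\infty$ elsewhere.

### 2.2 Combined Distribution–Modal Split–Assignment Problem

Let $\mathcal Z$ be the polytope of nonnegative route flows with the prescribed trip productions and attractions. A point $z\in\mathcal Z$ linearly determines link flows $f(z)$ and trips $d^{ram}_{ij}$, indexed by purpose, agent type, mode, origin and destination. With $d^{ra}_{ij}=\sum_md^{ram}_{ij}$ and positive parameters $\gamma_r,\alpha_a$, define

$$C(z)=\langle c,z\rangle+\sum_{i,j,r,a}\frac{d^{ra}_{ij}\ln d^{ra}_{ij}}{\gamma_r}+\sum_{i,j,r,a,m}\frac{d^{ram}_{ij}}{\alpha_a}\left(\ln\frac{d^{ram}_{ij}}{d^{ra}_{ij}}+\beta_{am}\right).$$

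The vector $c$ contains the free-flow route costs, including mode-specific charges. We use only that $C$ is continuous and convex.

The Beckmann problem minimizes $P(z)=C(z)+\sum_e\psi_e(f_e(z))$ over $\mathcal Z$. The SD problem minimizes $P(z)=C(z)$ subject to $f(z)\le\bar f$. Both have the dual

$$D(s)=g(s)-h(s)\to\max_{s\ge0},\qquad g(s)=\min_{z\in\mathcal Z}\{C(z)+\langle f(z),s\rangle\}.$$

These are problems (P3) and (D3′) of Kubentayeva et al. (2023).

In the Beckmann model let $R=\|\bar s\|$, which is their $\tilde R$. In the SD model assume that a dual solution $s^*$ exists, and let $R>0$ be an upper bound on $\|s^*\|$. Unlike USTM, our method takes this bound as an input. Throughout, $Q=MR/\varepsilon\ge1$.

### 2.3 Loadings and Accuracy

A *loading* at $s\ge0$ returns $z\in\mathcal Z$ with

$$C(z)+\langle f(z),s\rangle\le g(s)+\varepsilon/2.\tag{2}$$

It consists of a shortest-route computation, a trip distribution problem solved to accuracy $\varepsilon/2$, the logit modal split, and an all-or-nothing assignment. This is the oracle of Kubentayeva et al. (2023), who require accuracy $\varepsilon/4$ or better.

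Let $\hat z\in\mathcal Z$, $\hat f=f(\hat z)$ and $\hat s\ge0$. We call $(\hat z,\hat s)$ an *$\varepsilon$-equilibrium* of the Beckmann model if

$$0\le P(\hat z)-D(\hat s)\le\varepsilon,\tag{3}$$

and of the SD model if

$$0\le P(\hat z)-D(\hat s)+\langle(\hat f-\bar f)_+,s^*\rangle\le\varepsilon,\qquad \|(\hat f-\bar f)_+\|\le\varepsilon/R.\tag{4}$$

These are the guarantees of their theorem, with $2\varepsilon/R$ tightened to $\varepsilon/R$.

## 3 Dual localization approach for the combined model

### 3.1 Description of the Method

**Master problem.** Let $\mathcal B=\{y\ge0:\|y\|\le2R\}$ and $\psi(f)=\max_{y\in\mathcal B}\{\langle f,y\rangle-h(y)\}$. For flows satisfying (1),

$$\psi(f)=\sum_e\psi_e(f_e)\ \ \text{(Beckmann)},\qquad \psi(f)=2R\|(f-\bar f)_+\|\ \ \text{(SD)}.$$

The first formula holds because the maximizer over all $y\ge 0$, namely $(\pi_e(f_e))_e$, lies in $\mathcal B$.

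Suppose loadings at points $s^i$ have returned $z^i$, with flows $f^i$. Define the concave functions $\ell_i(y)=C(z^i)+\langle f^i,y\rangle-h(y)$, and set

$$U=\max_{y\in\mathcal B}\min_i\ell_i(y),\qquad L=\max_i\ell_i(s^i),\qquad \Gamma=U-L,$$

$$Y=\{y\in\mathcal B:\min_i\ell_i(y)\ge L\}.$$

As loadings are added, the gap $\Gamma$ does not increase and the compact convex set $Y$ shrinks. By the minimax theorem there are convex weights $\lambda_i$ such that

$$U=\sum_i\lambda_iC(z^i)+\psi(\hat f),\qquad \hat z=\sum_i\lambda_iz^i,\quad \hat f=f(\hat z).\tag{5}$$

These weights minimize the right-hand side over all convex weights. Let $\hat s$ be a point $s^i$ attaining $L$.

**Critical links.** Stage $j=1,2,\dots$ starts with $\Gamma\le2\Delta_j$ and ends when $\Gamma\le\Delta_j$. Its parameters are

$$Q_j=2^{j-1},\qquad \Delta_j=\frac{MR}{Q_j},\qquad b_j=\frac{\Delta_j}{24M}.$$

Take $\hat f$ at the start of the stage. For an integer $k\ge1$, define

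$$S(k)=\begin{cases}\{e:\pi_e(\hat f_e+M/k)-\pi_e(\hat f_e)>b_j\}&\text{(Beckmann)},\\ \{e:\hat f_e+M/k>\bar f_e\}&\text{(SD, } k<24Q_j^2),\\ \varnothing&\text{(SD, } k\ge24Q_j^2).\end{cases}$$

Let $k_j$ be the least $k$ with $|S(k)|\le k$. The links of $S_j=S(k_j)$ are called *critical*. Their delays react strongly to a small amount of extra flow.

**Initial density.** Put $y^0_e=\pi_e(\hat f_e)$ in the Beckmann model and $y^0=0$ in the SD model. Let $Y_j$ be the set $Y$ at the start of the stage. Write $S=S_j$ and $b=b_j$, and let a subscript $S$ denote projection on these coordinates. Define

$$A=(Y_j)_S+[-b/2,b/2]^S,\qquad p_0(y)=\frac{\mathbf 1\{y_S\in A\}}{\operatorname{vol}A}\prod_{e\notin S}\frac{\exp(-|y_e-y^0_e|/b)}{2b}.\tag{6}$$

This is a log-concave probability density on $\mathbb R^{\mathcal E}$. If $S$ is empty, the first factor is $1$.

**Queries and cuts.** Call $x$ *central* for an integrable function $p\ge0$ if every closed half-space containing $x$ carries at least $1/4$ of $\int p$. Every half-space containing the mean of a log-concave density has mass at least $1/\mathrm e$ (Grünbaum, 1960; Lovász and Vempala, 2007). Hence the mean is always central.

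Given a central point $x$, choose

$$s\in\operatorname*{arg\,min}_{s'\ge0}\Big\{h(s')+\tfrac{M}{\sqrt2}\|s'-x\|\Big\}.\tag{7}$$

The optimality condition provides a vector $u$ with

$$u\in\partial h(s),\qquad\|u\|\le\tfrac M{\sqrt2},\qquad\langle u,x-s\rangle=\tfrac M{\sqrt2}\|x-s\|.\tag{8}$$

If the loading at $s$ returns flows $f$, we set $v=f-u$ and multiply $p$ by the log-concave factor

$$\chi(y)=\exp\Big(-\big(1-2\langle v,y-x\rangle/\Delta_j\big)_+\Big).\tag{9}$$

> **Algorithm 1.**
> 1. Load the network at $s^1=0$, solve the master problem, and set $j=0$.
> 2. While $\Gamma>\varepsilon/2$:
>    - Increase $j$ by one, compute $k_j$ and $S_j$, and set $p=p_0$ as in (6).
>    - While $\Gamma>\Delta_j$: take a central point $x$ of $p$, compute $s,u$ from (7)–(8), load the network at $s$, replace $p$ by $p\chi$, and solve the master problem again.
> 3. Return $(\hat z,\hat s)$.

After step 1 we have $\Gamma=\psi(f^1)\le2MR=2\Delta_1$, so every stage starts as required. Each stage also starts with $\Gamma>0$, so $Y_j$ is nonempty. A stage may contain no loadings. As usual in oracle complexity, the auxiliary problems are assumed to be solved exactly.

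### 3.2 Convergence Analysis

We first check the stopping rule and the cuts.

**Lemma 3.1.** *If $\Gamma\le\varepsilon/2$, then $(\hat z,\hat s)$ is an $\varepsilon$-equilibrium.*

*Proof.* Convexity and (5) give $C(\hat z)+\psi(\hat f)\le U$, and (2) gives $D(\hat s)\ge L-\varepsilon/2$. Hence

$$C(\hat z)+\psi(\hat f)-D(\hat s)\le\varepsilon.$$

In the Beckmann model this and weak duality yield (3).

In the SD model put $\nu=\|(\hat f-\bar f)_+\|$. Since $D(\hat s)\le D(s^*)\le P(\hat z)+\langle(\hat f-\bar f)_+,s^*\rangle$, we obtain

$$0\le P(\hat z)-D(\hat s)+\langle(\hat f-\bar f)_+,s^*\rangle\le\varepsilon-2R\nu+R\nu.$$

Both parts of (4) follow. ∎

**Lemma 3.2.** *Every loading made in step 2 satisfies $\|v^i\|\le\sqrt2M$ and*

$$\ell_i(y)-\ell_i(s^i)\le\langle v^i,y-x^i\rangle\quad\text{for all }y\ge0.$$

*Proof.* The norm bound follows from (1) and (8). Since $u^i\in\partial h(s^i)$, the left-hand side is at most $\langle v^i,y-s^i\rangle$. Finally, $\langle f^i-u^i,x^i-s^i\rangle\le0$, again by (1) and (8). ∎

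The next lemma confines the delays on noncritical links. It uses the Huber function

$$\omega(t)=\max_{|\zeta|\le1}\{\zeta t-\zeta^2/2\},$$

which satisfies

$$|t|-\tfrac12\le\omega(t)\le\min\{|t|,t^2/2\},\qquad |t|+\mathrm e^{-|t|}-1\le\omega(t).\tag{10}$$

The last inequality follows by integrating $1-\mathrm e^{-t}\le\min\{t,1\}$ for $t\ge0$.

**Lemma 3.3.** *For every $y\in Y_j$,*

$$\sum_{e\notin S_j}\omega\big((y_e-y^0_e)/b_j\big)\le48k_j.$$

*Proof.* Drop the stage index and put $\eta=M/k$. Averaging the inequalities $\ell_i(y)\ge L$ with the weights from (5) gives

$$F:=\psi(\hat f)+h(y)-\langle\hat f,y\rangle\le\Gamma\le2\Delta=48k\,b\eta.\tag{11}$$

In the Beckmann model, $F$ is the sum of the nonnegative terms $F_e=\psi_e(\hat f_e)+h_e(y_e)-\hat f_ey_e$. Extend $\pi_e$ and $\psi_e$ by zero to negative flows. Then $\pi_e$ is convex and nondecreasing on $\mathbb R$, and $h_e(y_e)\ge\phi y_e-\psi_e(\phi)$ for every real $\phi$.

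For $e\notin S$ we have $\pi_e(\hat f_e+\eta)-y^0_e\le b$. Convexity and monotonicity give $|\pi_e(\hat f_e+\eta\zeta)-y^0_e|\le b|\zeta|$ for $|\zeta|\le1$. Integrating,

$$\psi_e(\hat f_e+\eta\zeta)\le\psi_e(\hat f_e)+\eta\zeta y^0_e+b\eta\zeta^2/2.$$

Taking $\phi=\hat f_e+\eta\zeta$ and maximizing over $\zeta$ yields $F_e\ge b\eta\,\omega((y_e-y^0_e)/b)$. Now use (11).

In the SD model with $k<24Q_j^2$, the bound $\|y\|\le2R$ gives

$$F\ge\langle(\bar f-\hat f)_+,y\rangle\ge\eta\sum_{e\notin S}y_e\ge b\eta\sum_{e\notin S}\omega(y_e/b),$$

and (11) applies again. If $k\ge24Q_j^2$, then $\sum_e\omega(y_e/b)\le2R^2/b^2=1152Q_j^2\le48k$. ∎

We measure progress on the critical links by counting grid cells. For a bounded nonempty set $X\subset\mathbb R^{\mathcal E}$, let $n_j(X)$ be the number of distinct vectors $(\lfloor y_e/b_j\rfloor)_{e\in S_j}$ with $y\in X$. Put $n_j(\varnothing)=1$. We write $Y_{j+1}$ for the set $Y$ at the end of stage $j$, also when that stage is the last.

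**Lemma 3.4.** *Stage $j$ terminates, and its number of loadings satisfies*

$$K_j\le12\ln\frac{n_j(Y_j)}{n_j(Y_{j+1})}+607k_j.$$

*Proof.* The claim is trivial if the stage has no loadings. Drop the index $j$ from $n,S,k,b,\Delta$. Suppose the gap still exceeds $\Delta$ after $T\ge0$ loadings of the stage. Let $U^-,L^-,Y^-$ be the master quantities at that moment, and let $p=p_0\prod_i\chi_i$, the product being over these $T$ loadings. We bound $\int p$ from both sides.

*Upper bound.* The factor $\chi_i$ is at most $1$ everywhere, and at most $1/\mathrm e$ where $\langle v^i,y-x^i\rangle\le0$. By centrality,

$$\int p\le\big(1-\tfrac14(1-\mathrm e^{-1})\big)^T\le\mathrm e^{-T/6}.\tag{12}$$

*Points with a margin.* Let $y^+$ attain $U^-$, and put $Y'=(Y^-+y^+)/2$. Then $Y'\subset Y^-\subset Y_j$. By concavity, $\ell_i(y)\ge L^-+\Delta/2$ on $Y'$. Lemma 3.2 therefore gives, for each of the $T$ loadings,

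$$\langle v^i,y-x^i\rangle\ge\Delta/2\qquad(y\in Y').\tag{13}$$

Also $n(Y^-)\le3^kn(Y')$, because $Y^-=2Y'-y^+$ and an interval of length $2b$ meets at most three grid intervals.

*Mass near one point.* Fix $y\in Y'$. Let $\xi$ have independent coordinates, uniform on $[-1/2,1/2]$ for $e\in S$ and with density $\mathrm e^{-|t|}/2$ otherwise. Let $p_y$ be the density of $y+b\xi$. It is supported on the cylinder $B_y=\{x:\|x_S-y_S\|_\infty\le b/2\}$, on which $p_0>0$.

Since $\xi$ is symmetric and its coordinates have variance at most $2$, (13) implies

$$\mathbb E[-\ln\chi_i(y+b\xi)]\le\frac{2b}{\Delta}\,\mathbb E(-\langle v^i,\xi\rangle)_+\le\frac b\Delta\sqrt2\,\|v^i\|\le\frac1{12}.$$

Put $t_e=(y_e-y_e^0)/b$. For $e\notin S$ we have $\mathbb E|t_e+\xi_e|=|t_e|+\mathrm e^{-|t_e|}$. Moreover, $\operatorname{vol}A\le(2b)^{|S|}n(Y_j)$. By (10) and Lemma 3.3,

$$\mathbb E\ln\frac{p_y}{p_0}(y+b\xi)=\ln\frac{\operatorname{vol}A}{b^{|S|}}+\sum_{e\notin S}\big(|t_e|+\mathrm e^{-|t_e|}-1\big)\le\ln n(Y_j)+k\ln2+48k.$$

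Jensen's inequality now gives

$$\int_{B_y}p=\mathbb E\,\frac p{p_y}(y+b\xi)\ge\frac{2^{-k}\,\mathrm e^{-48k-T/12}}{n(Y_j)}.$$

*Summing over cells.* Choose one $y\in Y'$ for each of the $n(Y')$ cells. A closed interval of length $b$ meets at most two half-open grid intervals, so any point lies in at most $2^k$ of the chosen cylinders. Thus

$$\int p\ge12^{-k}\,\frac{n(Y^-)}{n(Y_j)}\,\mathrm e^{-48k-T/12}.$$

Comparison with (12) yields

$$T\le12\ln\frac{n(Y_j)}{n(Y^-)}+12(48+\ln12)k.$$

So the stage terminates. Take $T=K_j-1$, and use $Y_{j+1}\subset Y^-$ and $12(48+\ln12)<606$. ∎

The logarithms in Lemma 3.4 almost telescope, although the critical set changes between stages.

**Lemma 3.5.** *We have $\ln n_1(Y_1)\le4k_1$. Whenever stage $j+1$ is started,*

$$\ln n_{j+1}(Y_{j+1})\le\ln n_j(Y_{j+1})+67k_j+3k_{j+1}.$$

*Proof.* On $\mathcal B$ we have $0\le y_e/b_1\le48$, so $n_1(Y_1)\le49^{k_1}$.

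For the second claim, recall that $b_{j+1}=b_j/2$. On each link of $S_{j+1}\cap S_j$, the old cell leaves two choices for the new one. On each of the $a=|S_{j+1}\setminus S_j|$ other links, the new cell is determined by

$$m_e=\lfloor2y_e/b_j\rfloor-\lfloor2y_e^0/b_j\rfloor,$$

where $y^0$ is the centre used in stage $j$. By (10), $|m_e|\le2\omega((y_e-y^0_e)/b_j)+2$. Since $Y_{j+1}\subset Y_j$, Lemma 3.3 gives

$$\sum_e|m_e|\le B:=96k_j+2k_{j+1}.$$

There are at most $2^a\binom{a+B}{a}\le2^{2a+B}$ such integer vectors. Hence $n_{j+1}(Y_{j+1})\le2^{96k_j+4k_{j+1}}\,n_j(Y_{j+1})$. ∎

It remains to count the critical links.

**Lemma 3.6.** *In the Beckmann model, $k_j\le\min\{|\mathcal E|,\lceil8H^{1-\theta}(24Q_j)^\theta\rceil\}$. In the SD model, $k_j\le\min\{\kappa,24Q_j^2\}$.*

*Proof.* Clearly $k_j\le|\mathcal E|$. Consider the Beckmann model and any flow $f$ satisfying (1). At most $k/2$ links have $f_e>2NH/k$, and at most $k/2$ have $\bar s_e>R\sqrt{2/k}$. So every set of more than $k$ links contains one with

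$$f_e\le2NH/k,\qquad\bar s_e\le R\sqrt{2/k}.\tag{14}$$

Suppose $|S(k)|>k$, and apply this to $S(k)$ and $\hat f$. For the resulting link, $\hat f_e+M/k\le4NH/k$. Therefore

$$\frac R{24Q_j}=b_j<\frac Mk\,\pi_e'\Big(\frac{4NH}k\Big)\le\frac{q\,4^{q-1/2}R}{H}\Big(\frac Hk\Big)^{q+1/2}.$$

Since $q\,4^{q-1/2}\le8^{q+1/2}$, this forces $k<8H^{1-\theta}(24Q_j)^\theta$.

In the SD model, $k_j\le24Q_j^2$ by definition. If $|S(\kappa)|>\kappa$, then $\kappa+1$ links of $S(\kappa)$ have total capacity less than

$$NH+(\kappa+1)M/\kappa\le NH+2M\le4NH.$$

This contradicts the definition of $\kappa$. ∎

We can now state the main result.

**Theorem 3.7.** *Algorithm 1 returns an $\varepsilon$-equilibrium after $K\le1+1500\sum_jk_j$ loadings, where the sum is over the stages started. In the Beckmann model,*

$$K=O\left(\frac{|\mathcal E|}{\mu}\ln\Big(1+\frac{H^{1-\theta}Q^\theta}{|\mathcal E|}\Big)\right),\quad\text{and hence}\quad K=O\big(\mu^{-1}H^{1-\theta}Q^\theta\big).$$

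*In particular, for $\mu=1/4$,*

$$K=O\left(H^{7/9}\Big(\frac{MR}\varepsilon\Big)^{2/9}\right).$$

*In the stable dynamics model,*

$$K=O\left(\kappa\ln\Big(1+\frac{M^2R^2}{\kappa\,\varepsilon^2}\Big)\right).$$

*All implied constants are absolute.*

*Proof.* Stage $j$ starts only if $\varepsilon/2<\Gamma\le2\Delta_j$, which requires $Q_j<4Q$. So the algorithm stops, and Lemma 3.1 applies to its output. Summing Lemma 3.4 over the stages and using Lemma 3.5 gives

$$K\le1+(12\cdot71+607)\sum_jk_j\le1+1500\sum_jk_j.$$

For $n,X>0$ and $0<a\le2$, comparison with an integral gives

$$\sum_{i\ge0}\min\{n,2^{-ai}X\}\le\min\{n,X\}+\frac1{a\ln2}\int_0^X\frac{2n\,dt}{n+t}\le\frac{6n}a\ln\Big(1+\frac Xn\Big).$$

Apply this to the bounds of Lemma 3.6, summing backwards from the last stage. In the Beckmann model take $n=|\mathcal E|$, $a=\theta\ge2\mu/3$ and $X=16H^{1-\theta}(96Q)^\theta$. In the SD model take $n=\kappa$, $a=2$ and $X=384Q^2$.

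Constants move outside the logarithm because $\ln(1+ct)\le c\ln(1+t)$ for $c\ge1$. The first loading is absorbed because $Q\ge1$. ∎

In a heavily loaded network $\kappa$ may equal $|\mathcal E|$. The bound through $\sum_jk_j$ can still be smaller, since it counts only links that are nearly saturated or overloaded at the start of a stage.

## 4 Lower Bounds for Averages of Loadings

USTM, the Evans and Frank–Wolfe algorithms, simplicial decomposition and Algorithm 1 all return a convex combination of their loadings. With one origin–destination pair, purpose, agent type and mode, a combination of $K$ all-or-nothing loadings uses at most $K$ routes. We bound the error of every such flow, however it was found.

Sparsity arguments of this kind are standard (Klein and Young, 1999; Jaggi, 2013), and Mirrokni et al. (2017) used Hadamard matrices for a similar purpose. The bounds below do not cover methods that construct flows in other ways.

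### 4.1 Beckmann Model

**Theorem 4.1.** *Let $N,R>0$ and $K\ge1$, and let $H+1\ge2$ be a power of two. There is a Beckmann instance with parameters $N,H,R$ in which every flow $z$ on at most $K$ routes satisfies*

$$P(z)-\min P\ge\frac{8^{-q-1}MR}{\max\{K,\ H(K/H)^{1/\theta}\}}.$$

*Thus accuracy $\varepsilon$ on all such instances requires $K\ge8^{-q-1}\min\{Q,H^{1-\theta}Q^\theta\}$. For $H=1$ the instance allows all paths. For larger $H$ it uses a prescribed route list.*

*Proof.* Let $m=H+1$. Delete the all-ones column of a Sylvester–Hadamard matrix of order $m$. The resulting matrix $W\in\{\pm1\}^{m\times H}$ has zero column sums and satisfies $WW^\top=mI-\mathbf 1\mathbf 1^\top$.

Join the origin to the destination by $n=\lceil2K/m\rceil$ disjoint corridors. Each is a chain of $H$ pairs of parallel links, labelled $+$ and $-$. Its routes are given by the $m$ rows of $W$. All links are identical, with $\bar s_e=\sigma:=R/\sqrt{2nH}$. Then $C$ is constant, and equal route flows put $\phi=N/(2n)$ on every link.

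Let $z_a$ be the vector of route flows in corridor $a$, and let $N_a$ be their sum. The link flows in that corridor are $(N_a\pm(W^\top z_a)_i)/2$. Hence

$$\|f\|^2=\frac12\sum_a\big((H-1)N_a^2+m\|z_a\|^2\big)\ge\frac{N^2}2\Big(\frac{H-1}n+\frac mK\Big).$$

Since $\sum_ef_e=2nH\phi$, it follows that

$$\|f-\phi\mathbf 1\|^2\ge\frac{N^2}2\Big(\frac mK-\frac1n\Big)\ge\frac{N^2H}{4K}.$$

Multiplying Bernoulli's inequality $t^q\ge1+q(t-1)$ by $t\ge0$ gives

$$t^{q+1}\ge1+(q+1)(t-1)+q(t-1)^2.$$

Apply this with $t=f_e/\phi$ and sum over links. The linear terms cancel, so

$$P(z)-\min P\ge\frac{q\sigma N}{q+1}(2n)^{-q-1}\frac{\|f-\phi\mathbf 1\|^2}{\phi^2}\ge\frac{\sigma NH(2n)^{1-q}}{8K}=\frac{MR\,(2n)^{1/2-q}}{8\sqrt2\,K}.$$

Finally, use $2n\le8\max\{1,K/H\}$. ∎

So the exponent $\theta$ is sharp already for parallel links. For $Q\ge H$, the factor $H^{1-\theta}$ is sharp when prescribed route lists are allowed.

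### 4.2 Stable Dynamics Model

**Theorem 4.2.** *If $1\le K\le\kappa_0/2$ and $K<Q^2/8$, there is a feasible SD instance with $\kappa\le\kappa_0$ in which no flow on at most $K$ routes satisfies (4).*

*Proof.* Take $2K$ identical parallel links of capacity $N/(2K)$, so that $H=1$ and $\kappa=2K$. Every constant nonnegative vector solves the dual, so $\|s^*\|=R$ can be arranged for any $R$.

A flow on at most $K$ links exceeds their total capacity by at least $N/2$. Therefore

$$\|(f-\bar f)_+\|\ge\frac N{2\sqrt K}=\frac M{\sqrt{8K}}>\frac\varepsilon R.\qquad∎$$

In particular, the USTM bound $O(Q^2)$ for the SD model cannot be improved within this class without a further parameter such as $\kappa$. We do not know whether the logarithm in our SD bound is necessary.

## 5 Variations of the Method

### 5.1 Frank–Wolfe Steps at Low Accuracy

For $Q<H$, the lower bound of Theorem 4.1 has order $Q$, and the classical conditional gradient method attains it. We recall the argument to confirm that it tolerates the inexact loadings (2).

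In each stage, load the network at $s_e=\pi_e(\hat f_e)$, using the current $\hat f$. Let $z$ be the answer, with flows $f$ and function $\ell$. Let $U^+$ and $\Gamma^+$ be the updated values. By (5),

$$\sum_i\lambda_iC(z^i)-C(z)+\langle\hat f-f,s\rangle=U-\ell(s)\ge\Gamma^+.$$

On $[0,N]$ we have $\pi'_e\le q\bar s_e/N$. Also $\|f-\hat f\|\le M$, so $\sum_e(q\bar s_e/N)(f_e-\hat f_e)^2\le qMR$. Giving weight $\alpha\in[0,1]$ to $z$ therefore yields

$$U^+\le U-\alpha\Gamma^++\alpha^2qMR/2.$$

While $\Gamma^+>\Delta_j$, the choice $\alpha=1/(qQ_j)$ lowers the gap by at least $\Delta_j/(2qQ_j)$. Stage $j$ then needs at most $2qQ_j+1$ loadings, and the total is $O(Q/\mu)$.

Together with Theorems 3.7 and 4.1, this shows that for fixed $\mu$ the worst-case number of loadings in the class of Section 4 is

$$\Theta\big(\min\{Q,\ H^{1-\theta}Q^\theta\}\big).$$

### 5.2 Size of the Auxiliary Problems

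Algorithm 1 is stated in dimension $|\mathcal E|$. We show that its auxiliary problems can be restricted to a set of links whose size is bounded independently of $|\mathcal E|$.

In the Beckmann model, first replace $\pi_e$ by $(\pi_e-\varepsilon/(NH))_+$. This function is convex and nondecreasing, vanishes at zero, and has no larger values or increments than $\pi_e$. The proofs of Section 3 therefore remain valid. The change lowers $P$ by at most $\varepsilon$ and does not increase $D$, so the output is a $2\varepsilon$-equilibrium of the original model.

Call a link *idle* if $f^i_e\in\partial h_e(0)$ for all loadings so far. This means that its modified delay has always been zero (Beckmann), or that it has never been overloaded (SD).

**Proposition 5.1.** *Algorithm 1 can be run so that its auxiliary problems involve only critical links and links that are not idle. Their number is $O(\mu^{-1}H^{2-\theta}Q^{2\theta})$ in the modified Beckmann model, and at most $(K+1)\kappa$ in the SD model.*

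*Proof.* Setting $y_e=0$ on an idle link keeps $y$ in $\mathcal B$ and decreases no $\ell_i(y)$. So idle noncritical links can be omitted from the master problem and from the description of $A$. They also have $y^0_e=0$.

Suppose inductively that all cuts of the current stage have $v_e=0$ on these links. Each such link then contributes an independent symmetric factor to $p$. The mean of $p$ has $x_e=0$ there, and (7) gives $s_e=0$.

If the link is still idle after the next loading, replace $u_e$ by $f_e$. This keeps $u\in\partial h(s)$, makes $v_e=0$, leaves $\langle v,x-s\rangle$ unchanged, and does not increase $\|v\|$. Thus Lemma 3.2 still holds and the induction continues.

In the SD model, the links overloaded by one loading have total capacity at most $NH$, so there are at most $\kappa$ of them. In the Beckmann model, suppose one loading gives a positive modified delay on more than $k$ links. By (14),

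$$\frac\varepsilon{NH}<R\sqrt{\frac2k}\Big(\frac{2H}k\Big)^q,$$

which implies $k<2HQ^\theta$. So each loading removes at most $\lceil2HQ^\theta\rceil$ links from the idle set. Theorem 3.7 and Lemma 3.6 complete the count. ∎

The slack between $1/\mathrm e$ and $1/4$ in the definition of a central point leaves room to estimate the mean by sampling, as in Bertsimas and Vempala (2004). Whether the bounds of Theorem 3.7 can be attained with iterations as cheap as those of USTM remains open.
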